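# The Price of Bernoulli Rounding in Low-Rank Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner shows $d$ out of $L$ items, repetitions allowed, to each of $n$ users, and earns the largest rating on its list. Ratings vary over time, but every item is a fixed convex combination of zero and $d$ unknown items. This is the column problem of the manuscript *Stochastic Low-Rank Latent Bandits*, which claims regret $O(d\sqrt{Ln})$ for exactly observed ratings and asks what happens when they are rounded to Bernoulli clicks.

We show that, with an independent click in each slot, the minimax regret is $L^{1/5}n^{4/5}$ up to factors polynomial in $d$ and $\log n$, whenever $d\ge2$, $L\ge9d$ and $n\ge dL$. The lower bound uses i.i.d. users. The upper bound is attained in expected polynomial time against an adaptive adversary. For exact ratings we place the minimax regret between $L^{2/3}n^{1/3}$ and $\sqrt{Ln}$, up to factors of the same kind, and leave that gap open.

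## 1 Introduction

Consider a recommender that knows no features of its users or items, and must offer every user a short list containing something that this user likes. Under the hott topics assumption, one list of $d$ items is perfect for everybody. We study the cost of learning that list when the display has exactly $d$ slots.

The manuscript of Anonymous, which we call the source, assigns this task to a layer of column bandits. Its Lemma 2 bounds their regret by $O(d\sqrt{Ln})$ when ratings are observed exactly, and its overall rate $\tilde O(dL^{1/4}n^{3/4})$ rests on that lemma. Its experiments use Bernoulli feedback, and a note after its Lemma 1 asks about the effect of Bernoulli rounding. In ordinary bandits, replacing a reward by a coin with the same mean preserves the minimax rate. Here it does not.

| Feedback | Lower bound | Upper bound |
|---|---|---|
| Bernoulli clicks | $L^{1/5}n^{4/5}$ (Theorem 1) | $L^{1/5}n^{4/5}$ (Theorem 2) |
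| Exact ratings | $L^{2/3}n^{1/3}$ (Theorem 1) | $\sqrt{Ln}$ (Theorem 3) |

The table assumes $d\ge2$, $L\ge9d$ and $n\ge dL$, and omits factors polynomial in $d$ and $\log n$. With clicks, no algorithm achieves the bound of the source's Lemma 2, or even the exponent $3/4$.

The exponent $4/5$ arises as follows. An item can deserve a slot because users disagree about it by $\pm\varepsilon$, although its mean is ordinary. One click cannot reveal this. Two copies of the item give information of order $\varepsilon^4$, but the second copy displaces an item that other users need. The learner must therefore pay either $n\varepsilon$ or $L/\varepsilon^4$.

Our results concern the column regret. We make no claim about the source's personalized regret against a fixed item for each user.

### 1.1 Notation and Learning Setting

We write $[n]=\{1,\dots,n\}$ and $e_k$ for the $k$-th unit vector. Throughout, $n\ge L\ge d\ge2$ and $n\ge4$.

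**Assumption 1 (Hott Topics).** *There is a fixed unknown matrix $A\in[0,1]^{L\times d}$ whose rows $a_j$ each sum to at most one, and there are items $h_1,\dots,h_d$ with $a_{h_k}=e_k$. The ratings in round $t$ are $r_t=Aw_t$ for some $w_t\in[0,1]^d$.*

In the source's notation, $r_t=R_t(i_t,:)$ and $a_j=\alpha^j$. The largest rating in every round belongs to one of the hott items $h_k$. Round $t$ proceeds as follows:

- The environment picks $w_t$, possibly depending on earlier rounds.
- Without seeing $w_t$, the learner shows a list $J_t\in[L]^d$.
- Under *exact feedback*, it observes $r_t(J_t[k])$ for each slot $k$. Under *rounded feedback*, it observes independent clicks $Y_{t,k}\sim\mathrm{Bernoulli}(r_t(J_t[k]))$.

The *column regret* is
$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\ell_t(J_t),\qquad \ell_t(J)=\max_{j\in[L]}r_t(j)-\max_{k\in[d]}r_t(J[k]).$$
This is the quantity bounded in the source's Lemma 2 at $k=d$. We omit user identities, which carry no information in the worst case when user factors vary over time.

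### 1.2 Related Works

Radlinski et al. (2008) and Streeter and Golovin (2008) run one bandit per slot on marginal gains, and compete with a $1-1/e$ fraction of the best list. Pasteris et al. (2024) obtain regret $\tilde O(\sqrt{dLn})$ against that fraction for maximum rewards. These works observe the reward of the list, which rounded feedback hides, and they do not assume hott topics. Under exact feedback, Exp3 over all lists competes with the full optimum, but has regret $\tilde O(\sqrt{L^dn})$.

The source argues that hott topics make the greedy construction exact. The key step, its Lemma 3, fails. Take items $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$, and let $w_t$ alternate between $e_1$ and $e_2$. The third item earns as much as the first, yet adding the second gives totals $3n/4$ and $n$ respectively. Our Theorem 3 recovers the claimed dependence on $L$ and $n$, up to logarithms, with a different algorithm.

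Kveton et al. (2017) use hott topics to find the largest entry of a fixed matrix. The closest loss to ours is the simplified regret of Baby and Pal (2024), which also scores a list by its largest mean. Their users have fixed preferences and return in every round, and their bound depends on a determinant gap. Our users need never return, and we assume no gap or conditioning. Lattimore (2022) shows that every exponent in $[1/2,1]$ occurs in some infinite partial monitoring game, which does not determine the exponent of ours.

We borrow several ideas.

- The difficulty of telling a mixture of coins from one coin is studied by Jamieson et al. (2016).
- Our linear program is a form of Hottopixx (Bittorf et al., 2012), whose analysis by Gillis (2013) needs a condition number. We round it by iterating the correlated rounding of Kleinberg and Tardos (2002).
- Theorem 2 uses the elliptical potential argument, as in Abbasi-Yadkori et al. (2011).
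- Theorem 3 uses barycentric spanners (Awerbuch and Kleinberg, 2008), residual quantiles (Rousseeuw, 1984), vertex finding by strongly convex maximization (Gillis and Vavasis, 2014), and smoothness of games (Roughgarden, 2015).

## 2 Algorithms

Lists with fewer than $d$ items are padded arbitrarily. If an instruction cannot be carried out, the algorithm gives up and shows arbitrary lists. Parameters are local to each algorithm and its analysis.

### 2.1 Rounded Feedback

Set
$$\gamma=(L/n)^{1/5},\quad N=\lceil4d\log_2n\rceil,\quad b=L(N+1)/\gamma,\quad\Lambda=9\ln n,\quad\eta=\sqrt{2nb\Lambda}+b\Lambda.$$
The algorithm works in epochs, each with a fixed list $P$ of at most $N$ *pivot* items. Let $G=\sum_sr_sr_s^\top$, summed over the current epoch so far. The algorithm keeps estimates $\hat g_p(j)$ of $G_{pj}$ for $p\in P$, and estimates $\hat g_*(j)$ of $G_{jj}$.

Item $j$ is *covered* if some $\beta\in\mathbb R^P$ with $\|\beta\|_1\le\sqrt N$ makes all of
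$$\hat g_p(j)-\sum_{q\in P}\beta_q\hat g_p(q)\quad(p\in P),\qquad \hat g_*(j)-\sum_{q\in P}\beta_q\hat g_q(j)\tag{1}$$
at most $3\sqrt N\eta$ in absolute value.

For a collection $\mathcal M$ of vectors, let $\mathcal X(\mathcal M)$ be the set of nonnegative $L\times L$ matrices $X$ with row sums at most one such that
$$\sum_k\max_jX_{jk}\le d,\qquad\|\hat g-X\hat g\|_\infty\le2\eta\quad\text{for all }\hat g\in\mathcal M.$$
Testing coverage and finding such an $X$ are both linear programs.

The procedure $\mathrm{Merge}(X)$ turns $X$ into a list. Add a site $0$, and put $X_{j0}=1-\sum_{k\in[L]}X_{jk}$, $y_0=1$ and $y_k=\max_jX_{jk}$ for $k\in[L]$. Start with one particle on each item. While more than $d$ items are occupied, repeat the following step:

1. Choose a target $k\in\{0,\dots,L\}$ with probability $y_k/(d+1)$. With the remaining probability, do nothing in this step.
2. Draw $u$ uniformly from $(0,y_k]$. Move to $k$ all particles on items $j$ with $X_{jk}\ge u$.

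Particles on site $0$ stay there. The output is the set of occupied items.

**Algorithm 1**

```
P ← ∅;  ℳ ← ∅;  all estimates ← 0
for t = 1, ..., n do
    Find X_t in 𝒳(ℳ)

    // Exploit or probe
    With probability 1 − γ, show Merge(X_t). Otherwise:
        Draw j uniformly from [L] and p uniformly from P ∪ {*}
        Show j in slot 1 and p in slot 2 (j again if p = *)
        ĝ_p(j) ← ĝ_p(j) + L (|P| + 1) Y_{t,1} Y_{t,2} / γ

    // Record the estimates or start a new epoch
    if every item is covered then add copies of ĝ_p, p ∈ P, to ℳ
    else append an uncovered item to P and reset all estimates to 0
```

### 2.2 Exact Feedback

This algorithm is not computationally efficient. Set
$$\theta=\frac1n,\quad\xi=\frac{10^{-5}}{d^3},\quad D=\Big\lceil\frac{6dn^{2d+1}}\xi\Big\rceil,\quad\Gamma=\big(4(D+1)^d+1\big)^d,\quad H=4\Big\lceil\frac{\ln n}{\ln(1+\xi)}\Big\rceil,$$
$$\Lambda=\ln\big(4n^4(L\Gamma)^d\big),\quad\Delta=2(H+2)\Lambda,\quad M=2d(H+1)\Delta,\quad\gamma=\min\big\{1,\,d^{10}(\ln n)^3\sqrt{L/n}\big\}.$$

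The subroutine $\mathrm{Measure}(P)$ takes at most $d-1$ items. It plays well while they predict all ratings. When they stop doing so, it reports the relative sizes of the prediction errors. All counts below refer to the current call.

Write $\bar r_t(j)=\lfloor Dr_t(j)\rfloor/D$ and $y_t=(\bar r_t(p))_{p\in P}$. A *probe of $j$* shows $P$ and $j$. Define
$$\hat\sigma_j(i)=\min\big\{s\ge0:\text{ for some }\beta,\text{ at most }i\Delta\text{ probes of }j\text{ have }|\bar r_t(j)-\beta\cdot y_t|>s\big\},$$
and let $\mu(i)=\max_j\hat\sigma_j(i)$. These quantities are nonincreasing in $i$ and at most one.

A *guess* is a list $S\in[L]^d$ together with vectors $\beta_1,\dots,\beta_d\in\mathbb R^P$. Round $t$ *contradicts it at $j$* if
$$\bar r_t(j)>\max_k\beta_k\cdot y_t+\theta,\qquad\text{or}\qquad j=S[k]\ \text{ and }\ \bar r_t(j)<\beta_k\cdot y_t-\theta\ \text{ for some }k.$$

Only finitely many guesses are distinguishable. Indeed, $(y_t,\bar r_t(j))$ lies in a grid of at most $(D+1)^d$ points, and $m$ affine functions on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns. So the functions $(\beta,s)\mapsto v-\beta\cdot y\pm s$, over all grid points $(y,v)$, have at most $\Gamma$ patterns. We keep one guess for each list and each $d$-tuple of patterns at $s=\theta$, leaving at most $(L\Gamma)^d$ guesses. A guess is *live* if, for every $j$, at most $M$ probes of $j$ have contradicted it at $j$.

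**Measure$(P)$**

```
while μ(H) ≤ θ, play one round:
    With probability γ, probe a uniformly random item
    Otherwise show the list of a uniformly random live guess
Pick i in {2, 6, ..., H − 2} with μ(i − 2) ≤ (1 + ξ) μ(i + 2)
Return an item j with σ̂_j(H) > θ, and the vector û = (σ̂_j(i) / μ(i))_j
```

Such an $i$ exists, since otherwise $\mu(0)>(1+\xi)^{H/4}\theta\ge1$.

**Algorithm 2** (stopped after $n$ rounds)

```
// Stage 1: find d independent items
for k = 1, ..., d do  s_k ← the item returned by Measure(s_1, ..., s_{k−1})

// Stage 2: move each of them close to a hott item
c ← 1
loop
    for k = 1, ..., d do  û_k ← the vector returned by Measure(s_l : l ≠ k)
    (a) if û_k(s_k) < 1/4 for some k then
            s_k ← argmax_j û_k(j) for one such k;  c ← 1
    (b) else if c ≤ d then
            s_c ← argmax_j [ û_c(j)² + Σ_k û_k(j)² / (4d²) ];  c ← c + 1
    (c) else set C_k ← { j : û_k(j) ≥ 4/5 } for every k and exit the loop

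// Stage 3: one bandit per slot
Slot k runs its own Exp3 over C_k; every slot's reward is the largest rating shown
```

## 3 Analysis

All three theorems are under Assumption 1.

**Theorem 1.** *Let $L\ge9d$ and $n\ge dL$. For every learner there is an instance with i.i.d. $w_t$ on which*

*(a) under rounded feedback, $\mathcal R(n)\ge\frac1{96}d^{-2/5}L^{1/5}n^{4/5}$;*

*(b) under exact feedback, $\mathcal R(n)\ge\frac1{512}d^{-1/3}L^{2/3}n^{1/3}$.*

**Theorem 2.** *Under rounded feedback, Algorithm 1 runs in expected time polynomial in $n$ and has $\mathcal R(n)=O\big((d\log n)^3L^{1/5}n^{4/5}\big)$.*

**Theorem 3.** *Under exact feedback, Algorithm 2 has $\mathcal R(n)=O\big(d^{10}(\log n)^3\sqrt{Ln}\big)$.*

We use two standard results.

- **Freedman (1975).** A martingale with increments bounded by $b$ and total conditional variance at most $v$ stays within $\sqrt{2v\Lambda}+b\Lambda$ of its start with probability at least $1-2e^{-\Lambda}$.
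- **Exp3** (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). With at most $L$ arms, at most $n$ rounds and adaptively chosen rewards in $[0,1]$, the expected regret against each fixed arm is at most $\sqrt{2nL\ln L}$.

### 3.1 Bounding Column Regret from Below

Both parts of Theorem 1 share one setup. Call items $1,\dots,d-1$ *anchors* and the others *candidates*. There are at least $\max\{8d,L/2\}$ candidates. Let $m(J)$ be the number of anchors missing from $J$, and let $c(J)$ be the number of slots holding candidates. Since $m(J)\ge c(J)-1$,
$$c(J)\,\mathbb 1\{c(J)\ge2\}\le2m(J).\tag{2}$$

We construct a reference instance $0$ and, for each candidate $j$, an instance whose hott items are the anchors and $j$.

Given a budget $b$, the *stopped history* consists of the learner's random seed and the feedback of all rounds $t$ with $\sum_{s\le t}m(J_s)\le b$. Let $\mathbb P_0$ and $\mathbb P_j$ be its laws. It determines the event
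$$E_j=\Big\{\sum_{t\le n}m(J_t)>b\Big\}\cup\{j\text{ appears in at most }n/2\text{ lists}\}.$$
At most $2d$ of these events can fail together. Averaging over candidates therefore gives
$$\operatorname{avg}_j\mathbb P_0(E_j)\ge3/4.\tag{3}$$

*Proof of Theorem 1(a).* Put $\varepsilon=\frac14\big(L/(d^2n)\big)^{1/5}$ and $b=dn\varepsilon$. Then $\varepsilon\le1/4$ and $4d\varepsilon^2\le1$. Each user is *loyal* or *neutral* with probability $1/2$ each.

- **Case $d\ge3$.** A loyal user rates a uniformly random anchor $1$, the other anchors $0$, and every candidate $1/(d-1)$. A neutral user rates everything $1/2$. In instance $j$, a neutral user instead rates $j$ at $1/2\pm\varepsilon$, with a uniform sign. Every other candidate is the average of the anchors.
- **Case $d=2$.** A loyal user rates the anchor $1$ and every candidate $1/2$. A neutral user rates the anchor $2\varepsilon$ and every candidate $\varepsilon$. In instance $j$, a neutral user instead rates $j$ at $3\varepsilon$ with probability $1/3$, and at $0$ otherwise. Every other candidate is half the anchor.

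Assumption 1 holds in both cases. In instance $j$, a list $J$ has expected loss at least $m(J)/(4d)$, because a loyal user whose anchor is missing loses at least $1/2$. It also has expected loss at least $\varepsilon/6$ if it omits $j$. Hence
$$\mathcal R(n)\ge\mathbb P_j(E_j)\min\Big\{\frac b{4d},\frac{n\varepsilon}{12}\Big\}=\mathbb P_j(E_j)\frac{n\varepsilon}{12}.\tag{4}$$

Let $c_j$ be the number of copies of $j$ in $J$. By (2), $\sum_jc_j^2\,\mathbb 1\{c_j\ge2\}\le2d\,m(J)$. Lemma 1 below and the chain rule give
$$\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le32d\varepsilon^4b=L/32.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{1/32}<1/4$. By (3), some $j$ has $\mathbb P_j(E_j)\ge1/2$. Then (4) gives $\mathcal R(n)\ge n\varepsilon/24$. ∎

**Lemma 1.** *If a list contains $c$ copies of $j$, the divergence of its click law in instance $0$ from its click law in instance $j$ is at most $16c^2\varepsilon^4\,\mathbb 1\{c\ge2\}$.*

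*Proof.* The instances differ only in the neutral rating of $j$, whose mean is unchanged. So the laws agree when $c\le1$.

Let $d=2$ and $c=2$. Each of the four outcomes has probability at least $1/8$ in both instances, and these probabilities differ by $\varepsilon^2$. The $\chi^2$ bound gives a divergence of at most $32\varepsilon^4$.

Let $d\ge3$ and $c\ge2$. In instance $0$, a neutral user's clicks are uniform. Code the clicks on $j$ as signs $z_1,\dots,z_c$. The neutral likelihood ratio is
$$\varrho=\tfrac12\prod_i(1+2\varepsilon z_i)+\tfrac12\prod_i(1-2\varepsilon z_i)\ge(1-4\varepsilon^2)^{c/2}\ge\tfrac12.$$
Under the uniform law, $\mathbb E\varrho=1$ and
$$\mathbb E(\varrho-1)^2=\tfrac12(1+4\varepsilon^2)^c+\tfrac12(1-4\varepsilon^2)^c-1\le\cosh(4c\varepsilon^2)-1\le16c^2\varepsilon^4.$$
Since $-\ln\varrho\le1-\varrho+(1-\varrho)^2/\varrho$, the neutral divergence is at most $32c^2\varepsilon^4$. Loyal users have the same law in both instances, so convexity halves this bound. ∎

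**Remark.** Each instance in part (a) has only $d+1$ rating vectors, so the bound holds for a fixed matrix with hidden i.i.d. users. If repetitions are forbidden, all divergences vanish, and the same proof with $\varepsilon=1/4$ gives $\mathcal R(n)\ge n/96$.

*Proof of Theorem 1(b).* Put
$$\phi=\tfrac12\big(L/(d^2n)\big)^{1/3},\qquad\varepsilon=\tfrac14(dL/n)^{1/3},\qquad b=dn\phi\varepsilon/4.$$
With probability $1-\phi$, a user rates a uniformly random anchor $1$ and everything else $0$. Otherwise the user is *rare*, and rates the anchors $0$ and every candidate $e^{-\varepsilon-Z}$, where $Z$ has density $z^2e^{-z}/2$ on $(0,\infty)$. In instance $j$, a rare user instead rates $j$ at $e^{-Z}$. Every other candidate is then $e^{-\varepsilon}$ times item $j$, so Assumption 1 holds.

In instance $j$, a list has expected loss at least $m(J)/(2d)$. If it omits $j$, it has expected loss at least $\phi(1-e^{-\varepsilon})/8\ge\phi\varepsilon/16$. Thus $\mathcal R(n)\ge\mathbb P_j(E_j)\,n\phi\varepsilon/32$.

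Let $D_j$ be the event that, in the stopped history, a rare user is shown $j$ together with a different candidate. By (2),
$$\sum_j\mathbb P_0(D_j)\le2\phi b=L/32.$$
Define $\mathbb P_j'$ by drawing feedback from instance $j$ when $j$ is the only distinct candidate shown, and from instance $0$ otherwise. Then $\mathbb P_j'$ and $\mathbb P_j$ agree outside $D_j$.

Since $\mathbb EZ^{-1}=\mathbb EZ^{-2}=1/2$, the divergence of the law of $\varepsilon+Z$ from that of $Z$ is $\mathbb E[\varepsilon-2\ln(1+\varepsilon/Z)]\le\varepsilon^2/2$. Each round contributes for at most one $j$, so
$$\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j')\le n\phi\varepsilon^2/2=L/64.$$
By (3) and Pinsker's inequality,
$$\operatorname{avg}_j\mathbb P_j(E_j)\ge\operatorname{avg}_j\mathbb P_j'(E_j\setminus D_j)\ge\tfrac34-\tfrac1{16}-\tfrac18\ge\tfrac12.$$
Some instance therefore has $\mathcal R(n)\ge n\phi\varepsilon/64$. ∎

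### 3.2 Bounding Column Regret with Rounded Feedback

*Proof of Theorem 2.* Clicks in different slots are independent given $r_t$. So within an epoch, the error of each estimate is a martingale whose increments and one-step conditional variances are at most $b$. There are at most $(N+1)^2L\le n^7$ such martingales. By Freedman's inequality, with probability at least $1-1/n$, every estimate is always within $\eta$ of its target. We work on this event.

**Step 1: the program is feasible.** Let $X^*_{j,h_k}=A_{jk}$, with all other entries zero. Then $X^*A=A$, so $X^*G=G$ at all times. Each recorded vector is within $\eta$ of a column of some $G$. Hence $X^*\in\mathcal X(\mathcal M)$.

**Step 2: covered items are close to the pivots.** Given $j$ and $\beta$ with $\|\beta\|_1\le\sqrt N$, let $z=e_j-\sum_q\beta_qe_q$. The expressions (1) estimate $(Gz)_p$, for $p\in P\cup\{j\}$, to within $2\sqrt N\eta$. If $\beta$ shows that $j$ is covered, then
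$$z^\top Gz\le\|z\|_1\cdot5\sqrt N\eta\le10N\eta.\tag{5}$$

**Step 3: at most $N$ pivots are needed.** Let $\lambda=1/(dn^2)$ and $V=\lambda I+\sum_{p\in P}a_pa_p^\top$, treating the $a_p$ as columns. Suppose $a_j^\top V^{-1}a_j\le1$, and take $\beta_p=a_p^\top V^{-1}a_j$. Then $A^\top z=\lambda V^{-1}a_j$, and
$$\|\beta\|_2^2+\|A^\top z\|_2^2/\lambda=a_j^\top V^{-1}a_j\le1.$$
This gives $\|\beta\|_1\le\sqrt N$ and $\|A^\top z\|_1\le1/n$. Hence $\|Gz\|_\infty\le1\le\sqrt N\eta$, and $j$ is covered.

Every new pivot therefore at least doubles $\det V$. Since $|P|\le n$, we get $2^{|P|}\le(1+|P|n^2)^d\le n^{4d}$, so $|P|\le N$. Together with Step 1, this shows that the algorithm never gives up.

**Step 4: the current list fits the past.** Let $F_t(i)$ be the final site of the particle that starts on item $i$ in $\mathrm{Merge}(X_t)$. Define the matrix $Q_t$ by $(Q_tf)(i)=\mathbb E[f(F_t(i))\mid X_t]$, with $f(0)=0$. Let $x$ be any row of $I-Q_t$, so that $\|x\|_1\le2$.

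Fix an epoch, and take $G$ at its last recorded round before $t$, if there is one. Each pivot column $g$ of $G$ satisfies $\|g-X_tg\|_\infty\le4\eta$. By Lemma 2 below, $|(Gx)_p|\le4N\eta$ for all pivots $p$ of that epoch. For any item $j$, write $e_j=z+\sum_q\beta_qe_q$. Then (5) and the Cauchy–Schwarz inequality give
$$|(Gx)_j|\le4N^{3/2}\eta+\sqrt{10N\eta}\,\sqrt{x^\top Gx}.$$
Since $x^\top Gx\le2\|Gx\|_\infty$, it follows that $x^\top Gx\le56N^{3/2}\eta$.

There are at most $N+1$ epochs. At most $N$ rounds are unrecorded, and each has $|x\cdot r_s|\le1$. Thus
$$\sum_{s<t}(x\cdot r_s)^2\le E:=56(N+1)N^{3/2}\eta+N.\tag{6}$$

**Step 5: from the past to the present.** The merged list contains the final site of the best item's particle, unless that site is $0$. Its conditional expected loss is therefore at most $\delta_t=\|r_t-Q_tr_t\|_\infty$.

Put $W_t=dI+\sum_{s<t}w_sw_s^\top$. By (6), $v=A^\top x$ satisfies $v^\top W_tv\le E+4d$. Hence $\delta_t^2\le(E+4d)\,w_t^\top W_t^{-1}w_t$. Each term $w_t^\top W_t^{-1}w_t$ is at most one, so
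$$\sum_tw_t^\top W_t^{-1}w_t\le2\ln\frac{\det W_{n+1}}{\det W_1}\le2d\ln(1+n/d)\le N.$$
Adding the probes and the failure event,
$$\mathcal R(n)\le\gamma n+\sqrt{nN(E+4d)}+1.$$
Since $L/\gamma\le n$, we have $\eta=O(N^2\sqrt{nL/\gamma})$. The bound becomes $O\big(\gamma n+N^3n^{3/4}(L/\gamma)^{1/4}\big)$, as claimed. The running time follows from Lemma 2 and $|\mathcal M|\le nN$. ∎

**Lemma 2.** *$\mathrm{Merge}(X)$ takes at most $(d+1)N$ steps in expectation. For every item $i$ and every $f\in\mathbb R^L$, extended by $f(0)=0$, the final site $F(i)$ satisfies*
$$|\mathbb Ef(F(i))-f(i)|\le N\|f-Xf\|_\infty.$$

*Proof.* Suppose $m>d$ items are occupied, and let $K\in[0,m]$ be the decrease of $m$ in one step. Each occupied item is selected to move with probability $1/(d+1)$. A nonzero target is chosen with probability at most $d/(d+1)$. All selected particles go to one site, so $\mathbb EK\ge(m-d)/(d+1)$.

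Let $\Phi(m)=\sum_{i=1}^{m-d}(d+i)/i^2$, with $\Phi(m)=0$ for $m\le d$. The terms decrease in $i$, so $\Phi$ drops by at least
$$\min\{K,m-d\}\frac m{(m-d)^2}\ge\frac K{m-d}.$$
The expected drop is at least $1/(d+1)$. Also $\Phi(L)\le2d+1+\ln L\le N$, which proves the first claim.

A particle on item $j$ moves to $k$ with probability $X_{jk}/(d+1)$. The value of $f$ at the particle thus has drift $((Xf)(j)-f(j))/(d+1)$ on item $j$, and no drift on site $0$. Optional stopping gives the second claim. ∎

### 3.3 Bounding Column Regret with Exact Feedback

For a list $P$, let $\mathrm{vol}(P)\le1$ be the volume of the parallelepiped spanned by its rows of $A$, with $\mathrm{vol}(\emptyset)=1$. For $B=(s_1,\dots,s_d)$ of positive volume, let $A_B$ be the corresponding submatrix. Treating the $a_j$ as rows, put
$$x_j=a_jA_B^{-1},\qquad m_k=\max_j|x_{jk}|\ge1,\qquad u_k(j)=|x_{jk}|/m_k.$$
Replacing $s_k$ by $j$ multiplies the volume by $m_ku_k(j)$. Also $u_k(s_k)=1/m_k$.

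**Lemma 3.** *With probability at least $1-1/n$, every call of $\mathrm{Measure}(P)$ has the following properties.*

1. *A live guess always exists. The conditional probabilities that a uniformly random live guess loses more than $3\theta$ sum, over the call, to $O(d^{16}(\log n)^4L/\gamma)$.*
2. *If $\mathrm{vol}(P)\ge n^{-2d}$, appending the returned item multiplies the volume by at least $n^{-2}$.*
3. *If $P$ is $B$ without $s_k$, and $\mathrm{vol}(B)\ge n^{-2d}/2$, then $\|\hat u-u_k\|_\infty\le2\xi$.*

We first deduce the theorem.

*Proof of Theorem 3.* For Stages 1 and 2, work on the event of Lemma 3. By part 2, Stage 1 ends with $\mathrm{vol}(B)\ge n^{-2d}$.

**Stage 2 is short.** Step (a) multiplies the volume by at least $(1-2\xi)/(\frac14+2\xi)\ge3$. If (a) does not apply, then $m_k\le5$ for all $k$.

In step (b), let $f(j)=u_c(j)^2+\sum_ku_k(j)^2/(4d^2)$ and $f^*=\max_jf(j)\ge1$. The estimated objective is within $5\xi$ of $f$, so the chosen item $j$ has $f(j)\ge f^*-10\xi$. Hence
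$$u_c(j)\ge u_c(j)^2\ge1-10\xi-\frac1{4d}\ge1-\frac1{2d}.$$
A run of at most $d$ steps of type (b) therefore keeps at least half the volume. By induction, the volume never falls below $n^{-2d}/2$, so part 3 of Lemma 3 always applies. Since the volume is at most one, step (a) occurs $O(d\log n)$ times.

There are thus $O(d^3\log n)$ calls in total. By part 1, Stages 1 and 2 cost at most
$$\gamma n+3+O\big(d^{19}(\log n)^5L/\gamma\big).\tag{7}$$

**Step (b) picks an item near a hott item.** We have $f(j)=q(a_j)$ for a quadratic form $q$. With $x=aA_B^{-1}$, we have $\|a\|_2\le\|x\|_1\le\sqrt d\|x\|_2$, so
$$q(a)\ge\frac{\|x\|_2^2}{100d^2}\ge\lambda\|a\|_2^2,\qquad\lambda=\frac1{100d^3}.$$
The form $q(a)-\lambda\|a\|_2^2$ is therefore convex. It is at most $f^*-\lambda$ at zero and at every unit vector, and hence at $a_j$. For the chosen item,
$$1-\max_kA_{jk}\le1-\|a_j\|_2^2\le10\xi/\lambda=0.01.$$

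**The sets $C_k$ separate the topics.** At step (c), every row of $A_B$ is within $0.02$ of a unit vector in $\ell_1$. The entries of $A_B^{-1}$ are the numbers $x_{h_l,k}$, which are at most $5$ in absolute value.

Two rows cannot be near the same unit vector. Otherwise $(a_{s_k}-a_{s_l})A_B^{-1}=e_k-e_l$ would have all entries at most $0.2$ in absolute value. Relabel the topics so that row $k$ is near $e_k$. Then
$$\|x_j-a_j\|_\infty=\|a_j(I-A_B)A_B^{-1}\|_\infty\le0.1\quad\text{for all }j.$$
So $m_k\le1.1$ and $u_k(h_k)\ge9/11$. Every $j\in C_k$ has $A_{jk}\ge0.7-2\xi$. We conclude that
$$h_k\in C_k,\qquad A_{jk}\ge2/3\quad\text{for all }j\in C_k.\tag{8}$$

**Stage 3.** Condition on any history up to this stage for which (8) holds. Fix a round and drop the index $t$. Let $V(J)=\max_kr(J[k])$, and let $J^k$ be $J$ with $h_k$ placed in slot $k$. We claim that every $J\in C_1\times\dots\times C_d$ satisfies
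$$\sum_k\big(V(J^k)-V(J)\big)\ge\ell(J)/2.\tag{9}$$

Let $k^*$ maximize $w(k)$, and let slot $l$ attain $V(J)$. Term $k^*$ equals $\ell(J)$, and every term with $k\ne l$ is nonnegative. If $l\ne k^*$, then (8) gives $V(J)\le\frac23w(l)+\frac13w(k^*)$. So term $l$ is at least $w(l)-V(J)\ge-\ell(J)/2$. This proves (9).

The slots draw independently given the past, so each may regard the others as part of its adversary. Summed over time, term $k$ of (9) is the regret of slot $k$ against $h_k$. Stage 3 therefore costs at most $2d\sqrt{2nL\ln L}$.

Adding (7), and a constant for the failure event, proves the theorem when $\gamma<1$. When $\gamma=1$, the stated bound is trivial. ∎

*Proof of Lemma 3.* Let $\nu=\gamma/L$ be the probability of probing a given item. Fix a starting round, an item $j$, and a condition of one of two kinds: $|\bar r_t(j)-\beta\cdot y_t|>s$, or "round $t$ contradicts a given guess at $j$". On the grid there are at most $2(L\Gamma)^d$ distinct conditions.

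Let $T$ count the rounds so far that meet the condition, and let $\hat T$ count the probes of $j$ among them. Whether a round meets the condition is decided before the learner's coins for that round. The successive probe indicators on these rounds are therefore independent $\mathrm{Bernoulli}(\nu)$ variables.

Apply Freedman's inequality with a union bound over starting rounds, items, conditions and values of $T$. With probability at least $1-1/n$, we always have
$$|\hat T-\nu T|\le\sqrt{2\nu T\Lambda}+\Lambda\le\frac{\nu T}{2(H+1)}+\frac\Delta2.\tag{10}$$
Define $\sigma_j(i)$ like $\hat\sigma_j(i)$, but over all rounds of the call and with $i\Delta/\nu$ exceptions allowed. By (10),
$$\sigma_j(i+1)\le\hat\sigma_j(i),\qquad\hat\sigma_j(i+1)\le\sigma_j(i)\qquad(0\le i\le H).\tag{11}$$

**Part 1.** While the call continues, (11) gives $\sigma_{h_k}(H+1)\le\theta$ for every $k$. Take the corresponding vectors $\beta_k$ and the list $(h_1,\dots,h_d)$. Since $\bar r_t(j)\le\max_k\bar r_t(h_k)$, only the exceptional rounds can contradict this guess. There are at most $d(H+1)\Delta/\nu$ of them, so the guess is live by (10).

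If any guess loses more than $3\theta$ in a round, that round contradicts it at a hott item or at an item of its own list. While the guess is live, (10) bounds the earlier contradicting rounds by $3M/\nu$ for each item. So it loses more than $3\theta$ in at most $6dM/\nu+1$ rounds in which it is live.

Order the guesses by decreasing last live round. Whenever the $i$-th guess is live, it is drawn with probability at most $1/i$. The required sum is therefore at most
$$(6dM/\nu+1)\big(1+d\ln(L\Gamma)\big).$$
Here $d\ln(L\Gamma)\le\Lambda=O(d^4\log n)$, $H=O(d^3\log n)$ and $M=O(d^{11}\log^3n)$. This proves part 1.

For the other parts, put $\rho=\xi\theta/2$. If $\|\beta\|_\infty\le2n^{2d}$, then passing to the grid changes $r_t(j)-\sum_p\beta_pr_t(p)$ by at most $(1+2dn^{2d})/D\le\rho$.

**Part 2.** For the returned item, write $a_j=\sum_p\beta_pa_p+z$, with $z$ orthogonal to the rows of $P$. Cramer's rule gives $\|\beta\|_\infty\le1/\mathrm{vol}(P)$. Hence $\theta<\hat\sigma_j(H)\le\sqrt d\|z\|_2+\rho$. It follows that $\|z\|_2\ge\theta/(2\sqrt d)\ge n^{-2}$.

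**Part 3.** We have $r_t(j)=\sum_lx_{jl}r_t(s_l)$, with $|x_{jl}|\le1/\mathrm{vol}(B)$. So, up to an error of $\rho$, the sequence $\bar r_t(j)$ is a linear function of $y_t$ plus $x_{jk}r_t(s_k)$.

Define $\sigma(i)$ like $\sigma_j(i)$, for the sequence $m_kr_t(s_k)$. As a function of the sequence, this definition is absolutely homogeneous, $1$-Lipschitz in the maximum norm, and unchanged by adding a linear function of $y_t$. Thus
$$|\sigma_j(i)-u_k(j)\sigma(i)|\le\rho.$$
Since $\max_ju_k(j)=1$, (11) gives $\sigma(i+1)\ge\mu(i+2)-\rho$ and $\sigma(i-1)\le\mu(i-2)+\rho$. Using (11) once more,
$$u_k(j)\,\mu(i+2)-2\rho\le\hat\sigma_j(i)\le u_k(j)\,\mu(i-2)+2\rho.$$
At the selected $i$, we have $\mu(i)>\theta$ and $\mu(i-2)\le(1+\xi)\mu(i+2)$. Dividing by $\mu(i)$ gives $|\hat u(j)-u_k(j)|\le2\xi$. ∎

## 4 Conclusions and Future Direction

With $d\ge2$ hott topics and exactly $d$ slots, the rate $\sqrt{Ln}$ is attainable from exact ratings. Bernoulli rounding raises the minimax rate to $L^{1/5}n^{4/5}$ for $L\ge9d$ and $n\ge dL$. Both statements hold up to factors polynomial in $d$ and $\log n$, which we have not optimized. The exact-feedback rate, between $L^{2/3}n^{1/3}$ and $\sqrt{Ln}$, remains to be determined.

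## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NIPS*.

Anonymous. Stochastic low-rank latent bandits. Manuscript.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

Baby, D. and Pal, S. (2024). Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.

Bittorf, V., Recht, B., Ré, C., and Tropp, J. A. (2012). Factoring nonnegative matrices with linear programs. In *NIPS*.

Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*.

Gillis, N. (2013). Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices. *SIAM Journal on Matrix Analysis and Applications*.

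Gillis, N. and Vavasis, S. A. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*.

Jamieson, K., Haas, D., and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. In *NIPS*.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., and Muthukrishnan, S. (2017). Stochastic low-rank bandits. arXiv:1712.04644.

Lattimore, T. (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997.

Pasteris, S., Rumi, A., Vitale, F., and Cesa-Bianchi, N. (2024). Sum-max submodular bandits. In *AISTATS*.

Radlinski, F., Kleinberg, R., and Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. In *ICML*.

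Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. *Journal of the ACM*.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*.

Streeter, M. and Golovin, D. (2008). An online algorithm for maximizing submodular functions. In *NIPS*.
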